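# Representative Action Selection with Many States: From Partitions to Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A large action space shared by a family of Markov decision processes (MDPs) can be reduced by solving a few environments and keeping their optimal actions in each state. Zhou and Mannor (2025) bound the regret of this method in terms of a partition of the family. We determine how many environments must be solved when there are $S$ states and the optimal action values are linear in a fixed number $n$ of features.

For Gaussian families, expected worst-state regret $\varepsilon$ takes $\Theta(\min\{\sqrt S\,\varepsilon^{-(n-1)/2},\varepsilon^{-(n-1)}\})$ environments. Random sampling attains this, and no choice of environments does better. For sub-Gaussian families and small $\varepsilon$, the factor $\sqrt S$ becomes $S^{n/(n+2)+o(1)}$, and this is sharp among all methods that solve only members of the family. Spending half of the budget on synthetic Gaussian environments restores the square-root law for every distribution with a bounded fourth moment.

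## 1 Introduction

Reinforcement learning (RL) is often applied to many related environments whose common action space is too large to explore afresh each time. One remedy is to solve $K$ environments in advance and restrict later learning to the actions that were optimal in them. The cost of the remedy is $K$. This paper asks how that cost grows with the number of states.

As an illustration, take a carrier that keeps a shortlist of dispatch plans at each depot (state). Solving one demand scenario (environment) adds a plan to every shortlist at once, which suggests that extra depots are almost free. However, a scenario that reveals a valuable plan at one depot may reveal nothing at another, which suggests that each depot needs its own scenarios. The truth lies between the two, and it depends on how the scenarios are distributed.

Zhou and Mannor (2025) formulate the problem for MDPs, building on the bandit framework of Zhou, Kozdoba and Mannor (2025). Their algorithm samples $K$ environments from the family, and their objective is the expected maximum over states of the regret. In their bounds the number of states appears explicitly only under a logarithm, and passing from Gaussian to sub-Gaussian families changes only constants. These bounds involve the size and cluster diameters of a partition that must serve all states at once, so they leave the actual rate open.

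We find this rate in their linear model $Q^*(x,a)=\langle\phi(x,a),\theta\rangle$, $\theta\in\mathbb R^n$. Throughout, $n\ge3$ is fixed and $d:=n-1$.

**Contributions.**

- **A square-root law.** For Gaussian families with $S$ states, the worst-case regret of their algorithm has order $(\min\{S,K\}/K^2)^{1/d}$, with no logarithmic factors. The lower bound holds even if the environments are chosen with full knowledge of the family (Theorem 4.1). Thus the dependence on $S$ is polynomial.
- **A larger exponent beyond Gaussian families.** For general distributions and $K\ge S^3$, the rate is $(S^{n/(n+2)+o(1)}/K)^{2/d}$. This holds with constant probability for $n\ge3$ and in expectation for $n\ge4$. The lower bound uses a bounded distribution and covers every method that solves only members of the family (Theorem 4.2).
- **A minimax optimal modification.** Drawing half of the environments from $\mathcal N(0,I)$ gives the Gaussian rate for every distribution with a bounded fourth moment (Theorem 4.1). This is a polynomial improvement on the original algorithm, and only its constant can be improved further.

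The numbers of environments needed for regret $\varepsilon$ are as follows. The middle row assumes that $\varepsilon$ is polynomially small in $S$.

| Family | Environments solved | Number needed |
|---|---|---|
| Gaussian | sampled, or freely chosen | $\min\{\sqrt S\,\varepsilon^{-d/2},\varepsilon^{-d}\}$ |
| Sub-Gaussian | members of the family | $S^{n/(n+2)+o(1)}\varepsilon^{-d/2}$ |
| Sub-Gaussian | mixed sampling, or freely chosen | $\min\{\sqrt S\,\varepsilon^{-d/2},\varepsilon^{-d}\}$ |

**Organization.** Section 2 describes the model and the algorithms. Section 3 proves deterministic estimates for environments that no other environment serves well. Section 4 states the main theorems and proves the upper bounds. Section 5 constructs the families behind the lower bounds. The appendix proves an incidence estimate used in Section 3.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $B^k$ for the unit ball of $\mathbb R^k$, and $E^\circ$ for the polar of $E$. Ellipsoids are centered at the origin. The constants $c,C$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $n$ and on the exponent slack, when there is one. We use John's theorem in the following form: every convex body in $\mathbb R^k$ lies between $z+J$ and $z+kJ$ for some point $z$ and ellipsoid $J$.

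### 1.1 Related Work

**Action and Policy Selection.** The two papers above are the closest work. The bandit paper has a single state, and both express their guarantees through partitions or covering numbers. Portfolios of complete solutions or policies are studied by Drygala et al. (2024) and Engelen et al. (2026). In our setting, actions from different solved environments may be combined across states. We know of no earlier lower bound for this objective that grows with the number of states.

**Polytope Approximation.** For one state, $K^{-2/d}$ is the classical rate of Dudley (1974) and Bronshteyn and Ivanov (1975). Reitzner (2002) obtains it for random boundary points of smooth bodies. Treating states separately gives $S\varepsilon^{-d/2}$ environments, and a net of directions gives $\varepsilon^{-d}$.

Our Lemma 3.1 combines the cap packing idea of Bárány and Larman (1988) with the reciprocity between caps and dual caps of Arya, da Fonseca and Mount (2012, 2023), who also balance large caps against small ones. The leave-one-out argument goes back to Efron (1965). The mixed algorithm resembles defensive importance sampling (Hesterberg, 1995).

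**Incidence Geometry.** The exponent $n/(n+2)$ comes from the minimal distance problem, which arose in work on Heilbronn's triangle problem. Our upper bound adapts the planar method of Cohen, Pohoata and Zakharov (2024). Our lower bound uses the trace-zero idea of Pohoata (2026), which builds on Hunter et al. (2026). Those constructions assign one point to each line. We need many well-separated points on each hyperplane, so that one state can hide many actions.

## 2 Preliminaries: Meta-MDPs

A *family* consists of a state space $\mathcal X$ with $|\mathcal X|\le S$, action sets $\mathcal A_{\rm full}(x)$, a feature map $\phi$, and a distribution $p$ on $\mathbb R^n\setminus\{0\}$. In environment $\theta\sim p$,
$$Q^*(x,a)=\langle\phi(x,a),\theta\rangle .$$
We identify each action with its feature vector and assume that $T_x:=\phi(x,\mathcal A_{\rm full}(x))$ is a compact subset of $B^n$. Put $h_x(\theta):=\max_{a\in T_x}\langle a,\theta\rangle$. For subsets $\mathcal A(x)\subseteq T_x$, define
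$$\operatorname{Regret}(x):=h_x(\theta)-\max_{a\in\mathcal A(x)}\langle a,\theta\rangle,\qquad \mathcal R:=\max_{x\in\mathcal X}\operatorname{Regret}(x).$$
The objective of Zhou and Mannor is $\mathbb E\mathcal R$, where the expectation covers both $\theta$ and the subsets.

Our bounds in expectation depend on $p$ only through $m_4(p):=(\mathbb E\|\theta\|^4)^{1/4}$. They therefore cover all sub-Gaussian vectors $\theta$, centered or not. Any $p$ supported in $B^n$ satisfies the sub-Gaussian increment condition of Zhou and Mannor with $L=2$. We do not treat their nonlinear models.

### 2.1 Connection to Value Loss

With discount factor $\gamma$, restricting to $\mathcal A$ loses at most $\mathcal R/(1-\gamma)$ from any initial state (Zhou and Mannor, Lemma 4.2). Every family can be realized with equality at the worst initial state. Make each state absorbing and use the reward $\langle a,\theta\rangle-\gamma h_x(\theta)$. Then $V^*(x)=h_x(\theta)$ and $Q^*(x,a)=\langle a,\theta\rangle$, and the loss from $x$ is exactly $\operatorname{Regret}(x)/(1-\gamma)$. Our rates, divided by $1-\gamma$, are therefore also sharp for the value lost from the worst initial state.

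### 2.2 Selection Rules

**Definition 2.1.** A *selection rule* with budget $K$ chooses nonzero vectors $\theta_1,\dots,\theta_K$. For each $i$ and $x$, it puts one maximizer of $\langle\cdot,\theta_i\rangle$ over $T_x$ into $\mathcal A(x)$. The rule may be randomized and adaptive, and it may know $\phi$ and $p$, but it is independent of the test environment $\theta$. It is *in-family* if every $\theta_i$ lies in the support of $p$.

The budget counts solved environments, not distinct actions. We analyze two rules. Both break ties in a fixed measurable way.

> **Algorithm 1 (Zhou and Mannor).** Draw $K$ environments independently from $p$. Keep their optimal actions in every state.

> **Algorithm 2 (Mixed sampling).** Draw $\lceil K/2\rceil$ environments from $p$ and $\lfloor K/2\rfloor$ from $\mathcal N(0,I)$, all independently. Keep their optimal actions in every state.

Algorithm 2 needs a solver that accepts parameters from outside the family. The two algorithms coincide when $p=\mathcal N(0,I)$.

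## 3 Bounds for Isolated Environments

Fix nonzero vectors $\theta_0,\dots,\theta_k$, and let $a_{x,j}\in T_x$ be optimal for $\theta_j$.

**Definition 3.1.** The index $i$ is *$t$-isolated at $x$* if
$$h_x(\theta_i)-\langle a_{x,j},\theta_i\rangle>t\|\theta_i\|_\infty\qquad\text{for all }j\ne i.$$

Positive rescaling of the $\theta_i$ does not affect this notion, so we may place each of them on a facet of $[-1,1]^n$. The $2n$ facets are equivalent under signed permutations of coordinates. At the cost of a factor $2n$, we only count indices on the top facet, for which $\theta_i=(y_i,1)$ with $y_i\in[-1,1]^d$.

The first lemma attaches to each isolated environment a region of environments that would have served it. Within one state, few of these regions can be small.

**Lemma 3.1.** Fix a state $x$ and $0<t\le1$. Let $I$ be the set of top-facet indices that are $t$-isolated at $x$. There are ellipsoids $E_i\subseteq\sqrt t\,B^d$, $i\in I$, such that:

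(a) if $v\in E_i$ and $a\in T_x$ is optimal for $(y_i+v,1)$, then $h_x(\theta_i)-\langle a,\theta_i\rangle\le t$;

(b) $\sum_{i\in I}1/\operatorname{vol}(E_i)\lesssim t^{-d}$.

*Proof.* Let $W:=\operatorname{conv}(T_x)+2B^n$, so that $B^n\subseteq W\subseteq3B^n$. With $s:=t/(2n+2)$, define
$$g_i(w):=\max_{w'\in W}\langle w'-w,\theta_i\rangle,\qquad C_i:=\{w\in W:g_i(w)\le s\}.$$
If $a\in T_x$ is optimal for $u\ne0$, then $w=a+2u/\|u\|$ maximizes $\langle\cdot,u\rangle$ over $W$, and
$$g_i(w)\ge h_x(\theta_i)-\langle a,\theta_i\rangle.\tag{1}$$
In particular, $w_j:=a_{x,j}+2\theta_j/\|\theta_j\|$ satisfies $g_j(w_j)=0$, and $g_i(w_j)>t$ for distinct $i,j\in I$.

*The caps have small total volume.* Choose ellipsoids with $z_i+J_i\subseteq C_i\subseteq z_i+nJ_i$. Suppose that $w$ lies in both $z_i+\frac12J_i$ and $z_j+\frac12J_j$, with $i\ne j$. The affine function $g_i$ is nonnegative on $w+\frac12J_j\subseteq W$, and $g_i(w)\le s$. Hence $|\langle v,\theta_i\rangle|\le2s$ for $v\in J_j$. Since $w_j-w\in(n+\frac12)J_j$, we get $g_i(w_j)\le(2n+2)s=t$, a contradiction.

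The sets $z_i+\frac12J_i$ are therefore disjoint. They also avoid $(1-2s)W$, on which $g_i\ge2s$. Consequently
$$\sum_{i\in I}\operatorname{vol}(C_i)\le(2n)^n\operatorname{vol}\big(W\setminus(1-2s)W\big)\lesssim s.\tag{2}$$

*A small cap gives a large ellipsoid.* Let $P_i$ be the projection of $C_i$ onto the first $d$ coordinates. We have $a_{x,i}+2B^n\subseteq W$ and $1\le\|\theta_i\|\le\sqrt n$. So $C_i$ contains the segment from $w_i$ to $w_i-se_n$, as well as a $d$-dimensional disc of radius $c\sqrt s$ orthogonal to $\theta_i$.

The disc shows that $P_i$ contains a ball of radius $\gtrsim\sqrt s$. The length of the vertical chord of $C_i$ is a concave function on $P_i$, so the segment gives $\operatorname{vol}(C_i)\ge s\operatorname{vol}(P_i)/n$.

Let $D_i$ be an ellipsoid given by John's theorem for $P_i$. Set $E_i:=c'sD_i^\circ$, where $c'<1/(2d)$ is a small constant. Then $E_i\subseteq\sqrt t\,B^d$, and
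$$\operatorname{vol}(E_i)\gtrsim\frac{s^d}{\operatorname{vol}(P_i)}\gtrsim\frac{s^{d+1}}{\operatorname{vol}(C_i)}.$$
Together with (2), this proves (b).

For (a), let $v\in E_i$. Since $P_i-P_i\subseteq2dD_i$, we have $|\langle w-w',(v,0)\rangle|<s$ for all $w,w'\in C_i$. Let $w$ maximize $\langle\cdot,\theta_i+(v,0)\rangle$ over $W$. If $g_i(w)>s$, take $w'$ on the segment $[w_i,w]$ with $g_i(w')=s$. Then
$$0\le\langle w'-w_i,\theta_i+(v,0)\rangle<-s+s,$$
which is impossible. Thus $g_i(w)\le s$, and (1) gives (a). ∎

By (a), the region $y_i+E_i$ contains no other $y_j$. The next estimate limits how many thin empty regions can coexist.

**Lemma 3.2.** Let $\kappa>(d+1)/2$ and $0<\delta\le1$. Suppose that $y_1,\dots,y_M\in[0,1]^d$ and unit vectors $\nu_1,\dots,\nu_M$ satisfy $|\langle\nu_i,y_j-y_i\rangle|\ge\delta$ for all $i\ne j$. Then $M\lesssim\delta^{-\kappa}$.

For $d=2$ this is Theorem 1.1 of Cohen, Pohoata and Zakharov (2024). We use it as a tool in every dimension, and the appendix gives a full proof along their lines.

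**Lemma 3.3.** For $\eta>0$ and $0<t\le1$, the number of indices that are $t$-isolated at some state is $O(S^{n/(n+2)+\eta}\,t^{-d/2})$.

*Proof.* For each such top-facet index, choose one state at which it is isolated and take $E_i$ from Lemma 3.1. Put $V_i:=t^{d/2}/\operatorname{vol}(E_i)$, and fix $V\ge1$ and $\kappa>n/2$. Summing Lemma 3.1(b) over states gives $\sum_iV_i\lesssim St^{-d/2}$. So $O(St^{-d/2}/V)$ indices have $V_i>V$.

For the remaining indices, write the semi-axes of $E_i$ as $\sqrt t\,u_1\le\dots\le\sqrt t\,u_d$. Since $u_d\le1$, we have $u_1u_2\gtrsim1/V$. Rounding $u_1$ and $u_2$ down to powers of two sorts these indices into $O(\log^2(2V))$ classes.

Fix a class, and let $\nu_i$ be the direction of the shortest axis of $E_i$. Then $E_i$ contains every $v$ with $\|v\|\le\sqrt t\,u_2/2$ and $|\langle\nu_i,v\rangle|\le\sqrt t\,u_1/2$. Cover $[-1,1]^d$ by $O(t^{-d/2}u_2^{-d})$ cubes of diameter $\sqrt t\,u_2/2$. Since $y_j\notin y_i+E_i$, Lemma 3.2 applies in each rescaled cube with $\delta=u_1/u_2$. The size of the class is thus at most a constant times
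$$t^{-d/2}u_2^{-d}(u_2/u_1)^\kappa\le t^{-d/2}(u_1u_2)^{-\kappa}\lesssim t^{-d/2}V^\kappa,$$
where the first inequality uses $u_2\le1$ and $2\kappa>d$.

The total count is $O\big(t^{-d/2}(S/V+V^\kappa\log^2(2V))\big)$. Take $V=S^{1/(\kappa+1)}$ and $\kappa$ close to $n/2$. ∎

## 4 Bounds on Algorithm Output

Both upper bounds are tail estimates for $\bar{\mathcal R}:=\mathcal R/\|\theta\|_\infty$. Since $\bar{\mathcal R}\le2\sqrt n$, it suffices to prove them for $t\le1$.

To pass to expectations, suppose that $\Pr[\bar{\mathcal R}>t]\le(t_0/t)^q$ for all $t>0$, with $q\ge3/2$. Integrating gives $\mathbb E\bar{\mathcal R}^{4/3}\lesssim t_0^{4/3}$, and Hölder's inequality yields
$$\mathbb E\mathcal R\lesssim m_4(p)\,t_0.\tag{3}$$

### 4.1 Gaussian Families and Mixed Sampling

**Theorem 4.1.** Let $S\ge1$ and $K\ge2$.

(a) For every family and every $t>0$, Algorithm 2 satisfies
$$\Pr[\bar{\mathcal R}>t]\lesssim\frac{\min\{S,K\}}{K^2t^d},\qquad \mathbb E\mathcal R\lesssim m_4(p)\left(\frac{\min\{S,K\}}{K^2}\right)^{1/d}.$$
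In particular, Algorithm 1 satisfies these bounds when $p=\mathcal N(0,I)$.

(b) There is a family with $p=\mathcal N(0,I)$, at most $S$ states and finitely many actions, on which every selection rule with budget $K$ has
$$\mathbb E\mathcal R\gtrsim\left(\frac{\min\{S,K\}}{K^2}\right)^{1/d}.$$

Each half of the sample supplies one factor of $1/K$. If the region serving an environment is large, a Gaussian draw hits it. Isolated environments with small regions are few by Lemma 3.1, so the test environment is unlikely to be one of them. Part (b) is proved in Section 5.1.

*Proof of (a).* Let $k=\lfloor K/2\rfloor$. Write $\theta_0=\theta$, and let $\theta_1,\dots,\theta_k$ be the first $k$ draws from $p$. Fix a state $x$. Call $i\in\{0,\dots,k\}$ *missed* if it is $t$-isolated at $x$ and each action kept at $x$ from a Gaussian draw also loses more than $t\|\theta_i\|_\infty$ in $\theta_i$. By exchangeability,
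$$\Pr\big[\operatorname{Regret}(x)>t\|\theta\|_\infty\big]\le\frac{\mathbb E\,|\{i:i\text{ is missed}\}|}{k+1}.$$

Condition on $\theta_0,\dots,\theta_k$. A Gaussian vector with positive last coordinate is a positive multiple of some $(y,1)$. The density of $y$ is proportional to $(1+\|y\|^2)^{-n/2}$, so it is bounded below on $[-2,2]^d$. By Lemma 3.1(a), an isolated top-facet index is therefore missed with probability at most
$$(1-c\operatorname{vol}(E_i))^k\le\frac1{ck\operatorname{vol}(E_i)}.$$
By Lemma 3.1(b), the expected number of missed indices is $O(1/(kt^d))$. A union bound over states gives $\Pr[\bar{\mathcal R}>t]\lesssim S/(K^2t^d)$.

For the bound without $S$, rescale so that $\theta=(y,1)$, and let $\|v\|\le t/2$. If $a$ is optimal for $\theta$ and $a'$ is optimal for $(y+v,1)$ in the same state, then
$$\langle a-a',\theta\rangle\le\langle a'-a,(v,0)\rangle\le t.$$
One Gaussian draw in such a direction thus serves all states. Hence $\Pr[\bar{\mathcal R}>t]\le(1-ct^d)^k\lesssim1/(Kt^d)$. The bound in expectation follows from (3) with $q=d$. ∎

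### 4.2 Non-Centered Sub-Gaussian Families

**Theorem 4.2.** Let $\eta>0$ and $S,K\ge1$.

(a) For every family and every $t>0$, Algorithm 1 satisfies
$$\Pr[\bar{\mathcal R}>t]\lesssim\frac{S^{n/(n+2)+\eta}}{K\,t^{d/2}}.$$
If $n\ge4$, it also satisfies
$$\mathbb E\mathcal R\lesssim m_4(p)\left(\frac{S^{n/(n+2)+\eta}}{K}\right)^{2/d}.$$

(b) Suppose that $K\ge S^3$. There is a family with at most $S$ states, finitely many actions and $p$ finitely supported in $B^n$, on which every in-family rule with budget $K$ has
$$\Pr\left[\mathcal R\ge c\left(\frac{S^{n/(n+2)-\eta}}{K}\right)^{2/d}\right]\ge\frac12.$$

Since $n/(n+2)>1/2$, Algorithm 2 beats every in-family rule on this family by a power of $S$. As $n$ grows, the exponent approaches $1$, so in-family rules gain almost nothing from sharing environments among states. Part (b) is proved in Section 5.2.

*Proof of (a).* Write $\theta_0=\theta$. The event $\bar{\mathcal R}>t$ says that index $0$ is $t$-isolated at some state among $\theta_0,\dots,\theta_K$. By exchangeability, its probability is the expected number of such indices divided by $K+1$. Apply Lemma 3.3. For $n\ge4$, use (3) with $q=d/2$. ∎

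**Remark 4.1.** For $n=3$ and $p$ supported in $B^3$, integrating the tail gives the same bound in expectation with an extra factor $\log(2K)$. We do not determine the in-family rate for $K<S^3$, or the dependence of the constants on $n$.

## 5 Examples

The two lower bounds use the same building block. Each state $x$ has a finite set of *sites* $Y_x\subset[0,1]^d$ and a finite set of *slopes* $U_x\subset B^d$. Given $0<t\le1$, each site $z\in Y_x$ contributes the following actions to state $x$:

- one *hidden action* $(2z,\;t-\|z\|^2)$;
- one *decoy* $(2z+u,\;-\|z\|^2-\langle u,z\rangle)$ for each $u\in U_x$.

These vectors have norm $O(1)$. Dividing by a constant places them in $B^n$ and divides the regret by the same constant, so we omit this step. In environment $(y,1)$, after subtracting the common term $\|y\|^2$, their values are
$$t-\|y-z\|^2\qquad\text{and}\qquad\langle u,y-z\rangle-\|y-z\|^2.\tag{4}$$
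Comparing a hidden action with its own decoys shows that it can be optimal for $(y,\lambda)\in\mathbb R^d\times\mathbb R$ only if
$$\langle u,y-\lambda z\rangle\le\lambda t\qquad\text{for all }u\in U_x.\tag{5}$$

### 5.1 A Gaussian Family on a Grid

*Proof of Theorem 4.1(b).* Let
$$q=\lfloor\min\{S,K\}^{1/d}\rfloor,\qquad \rho=1/\lceil(2K)^{1/d}\rceil,\qquad t=q\rho^2/16.$$
Cut $[0,1]^d$ into $\rho^{-d}\ge2K$ cubes of side $\rho$, and take their centers as sites. Use one state for each residue class modulo $q$ of the cube indices. There are $q^d\le S$ states, and sites of the same state are at least $q\rho$ apart. Every state has the slopes $\pm(q\rho/4)e_1,\dots,\pm(q\rho/4)e_d$.

*Each environment reveals at most one hidden action.* For $(y,\lambda)\ne0$, condition (5) forces $\lambda>0$ and $\|y/\lambda-z\|_\infty\le\rho/4$. At most one site, over all states, satisfies this. Hence every rule misses at least half of the hidden actions.

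*A missed action is costly near its site.* Let $z\in Y_x$ and $\|y-z\|\le\rho/16$. By (4), the hidden action of $z$ has value at least $15t/16$, and it exceeds its own decoys by at least $3t/4$. Any other site of $x$ is at a distance $\ell\ge15q\rho/16$ from $y$. Its actions have value at most $\max\{t,q\rho\ell/4\}-\ell^2<0$. So if the hidden action of $z$ is missed, the regret in $(y,1)$ is at least $3t/4$.

The balls of radius $\rho/16$ around the missed sites are disjoint and have total volume $\gtrsim1$. With probability $\gtrsim1$, the Gaussian test environment equals $\lambda(y,1)$ with $\lambda\in[1,2]$ and $y$ in one of these balls. Therefore $\mathbb E\mathcal R\gtrsim t\asymp(\min\{S,K\}/K^2)^{1/d}$. ∎

### 5.2 A Bounded Family from a Number Field

Against an in-family rule, the regions (5) need not be disjoint. They only have to avoid the other sites. We exploit this by placing the sites of each state on hyperplanes that narrowly miss the sites of all other states.

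**Lemma 5.1.** Fix a totally real number field of degree $D\ge2$, and let constants depend on it. For every integer $N\ge1$ there are an index set $\mathcal X$, affine functions $\Lambda_x$ on $\mathbb R^d$ with $\|\nabla\Lambda_x\|\le1$, finite sets $Z_x\subset B^d$, and $\delta\in(0,1]$ such that
$$|\mathcal X|\asymp N^{(d+3)D-4},\qquad|Z_x|\asymp N^{2(d-1)D},\qquad\delta\asymp N^{-2D-1}.$$
Moreover, each $Z_x$ is $\delta$-separated, $\Lambda_x=0$ on $Z_x$, and $|\Lambda_{x'}|\ge\delta^2$ on $Z_x$ whenever $x'\ne x$.

*Proof.* Let $\mathcal O$ be the ring of integers, with real embeddings $\sigma_1,\dots,\sigma_D$ and trace $\operatorname{Tr}=\sum_k\sigma_k$. For $H\ge1$, let $\mathcal O(H)$ be the set of $\alpha\in\mathcal O$ with $|\sigma_k\alpha|\le H$ for all $k$. We use three standard facts.

1. The set $\mathcal O(H)$ has $\asymp H^D$ elements, of which $\asymp H^{D-1}$ have trace zero. These are counts in lattices of rank $D$ and $D-1$.
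2. A nonzero $\alpha\in\mathcal O(H)$ has $|\sigma_1\alpha|\ge H^{1-D}$, because $\prod_k\sigma_k\alpha$ is a nonzero integer.
3. With $w\cdot v:=\sum_iw_iv_i$, the form $\operatorname{Tr}(w\cdot v)$ is a positive definite, integer-valued inner product on $\mathcal O^{d-1}$. Its norm $\|\cdot\|_{\rm Tr}$ is therefore at least $1$ on nonzero elements.

Put $\lambda=3dDN^2$. Let $\mathcal X$ consist of the pairs $x=(w,e)$ with $w\in\mathcal O(N)^{d-1}$, $e\in\mathcal O(N^4)$ and $\operatorname{Tr}e=0$. To $x$ we attach the function
$$F_x(a,b)=b-2w\cdot a+\lambda\,w\cdot w-e$$
and the points
$$(a,b)=(\lambda w+v,\ \lambda\,w\cdot w+2w\cdot v+e),\qquad v\in\mathcal O(N^2)^{d-1}.$$
Fact 1 gives the stated cardinalities. At such a point, for $x'=(w',e')$,
$$F_{x'}(a,b)=\lambda\,(w-w')\cdot(w-w')+2(w-w')\cdot v+e-e'.$$

This vanishes if $x'=x$. It is nonzero if $w'=w$ and $e'\ne e$. If $w'\ne w$, its trace is at least $\|w-w'\|_{\rm Tr}(\lambda-2\|v\|_{\rm Tr})$, which is positive because $\|v\|_{\rm Tr}\le\sqrt{dD}\,N^2$. So for $x'\ne x$ it is a nonzero element of $\mathcal O(CN^4)$, and fact 2 gives $|\sigma_1F_{x'}(a,b)|\gtrsim N^{4-4D}$.

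Apply $\sigma_1$ to all points and coefficients, and pass to the coordinates $(\sigma_1a/(CN^3),\,\sigma_1b/(CN^4))$. For large $C$ the points lie in $B^d$, and they form the sets $Z_x$. Divide the functions by $C'N^4$ to obtain functions $\Lambda_x$ with gradients of norm at most $1$.

For $x'\ne x$ we then have $|\Lambda_{x'}|\gtrsim N^{-4D}$ on $Z_x$. Fact 2, applied to a nonzero coordinate of $v-v'$, shows that distinct points of $Z_x$ are $\gtrsim N^{2-2D}/N^3$ apart. Take $\delta=cN^{-2D-1}$. ∎

*Proof of Theorem 4.2(b).* The fields $\mathbb Q(\cos(2\pi/\ell))$, with $\ell$ prime, are totally real and have unbounded degree. Fix one of degree $D\ge2$ for which
$$\alpha:=\frac{(d+1)D-d-4}{(d+3)D-4}\ge\frac n{n+2}-\eta.$$
Apply Lemma 5.1 with the largest $N$ for which $|\mathcal X|\le S$, and put $M:=\sum_x|Z_x|\asymp N^{(3d+1)D-4}$. Then
$$M\lesssim S^3,\qquad\delta^dM\asymp S^\alpha.\tag{6}$$
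If no such $N$ exists, then $S=O(1)$. In that case one state with $Z_x=\{0\}$, $\Lambda_x=0$ and $\delta=1$ satisfies (6).

We place $L^d$ small copies of this configuration in the unit cube, where $L=\lceil(2K/M)^{1/d}\rceil$. With $\rho=1/(8L)$, set
$$Y_x=\{\rho(4k+\zeta):k\in\{1,\dots,L\}^d,\ \zeta\in Z_x\},$$
$$U_x=\{\pm\rho\nabla\Lambda_x\}\cup\{\pm\tfrac12\delta\rho\,e_j:j\le d\},\qquad t=\delta^2\rho^2/4.$$
There are $L^dM\ge2K$ distinct sites. Sites in different copies are at least $2\rho$ apart in $\|\cdot\|_\infty$. Let $p$ be uniform on the vectors $(z,1)/\sqrt n$, where $z$ ranges over all sites.

*At its own site, a hidden action wins by $t$.* Let $z\in Y_x$ and evaluate (4) at $y=z$. The hidden action of $z$ has value $t$, and its decoys have value $0$. Consider another site $z'\in Y_x$ at distance $\ell$.

- If $z'$ is in the same copy, then $\ell\ge\delta\rho$ and $\langle\nabla\Lambda_x,z-z'\rangle=0$. Its actions have value at most $\max\{t,\delta\rho\ell/2\}-\ell^2<0$.
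- If $z'$ is in another copy, then $\ell\ge2\rho$. Its actions have value at most $\max\{t,\rho\ell\}-\ell^2<0$.

*It is optimal at no other site.* Let $y\ne z$ be a site. If $y\in Y_x$, the unique optimal action in state $x$ is the hidden action of $y$, as just shown. If $y$ lies in another copy, a coordinate slope gives $\langle u,y-z\rangle\ge\delta\rho^2>t$, which violates (5). If $y$ lies in the same copy and belongs to another state, one of the slopes $\pm\rho\nabla\Lambda_x$ gives $\langle u,y-z\rangle\ge\delta^2\rho^2>t$, which again violates (5).

An in-family rule thus finds at most $K$ hidden actions, and $\mathcal R\ge t/\sqrt n$ with probability at least $1/2$. Since $K\ge S^3\gtrsim M$, we have $L\lesssim(K/M)^{1/d}$. By (6),
$$t\gtrsim(\delta^dM/K)^{2/d}\asymp(S^\alpha/K)^{2/d}.\qquad∎$$

### 5.3 Two Families with a Single State

**The partition bound misses the rate.** Let $T$ be the unit sphere and $p=\mathcal N(0,I)$. Consider Theorem 6.1 of Zhou and Mannor for any partition, with cluster probabilities $p_\ell$. If some $p_\ell\ge1/(2K)$, the corresponding action cluster has diameter $\gtrsim K^{-1/d}$. Its Gaussian width, and hence the first term of their bound, is then $\gtrsim K^{-1/d}$. Otherwise $\sum_\ell p_\ell(1-p_\ell)^{2K}\ge1/4$, and the second term is $\gtrsim1$. So no partition gives better than order $K^{-1/d}$, whereas Theorem 4.1 gives $K^{-2/d}$.

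**Gaussian draws alone do not suffice.** Let $T=\{\pm e_1,\dots,\pm e_d,\rho e_n\}$, and let $p$ be the point mass at $e_n$. A Gaussian environment selects $\rho e_n$ with probability $O(\rho^d)$. For $\rho=cK^{-1/d}$, a sample of $K$ Gaussian environments misses it with probability at least $1/2$, and the regret is then $\rho$. Together with Theorem 4.2(b), this shows that Algorithm 2 needs both halves of its sample.

## Appendix A: Proofs

This appendix proves Lemma 3.2, and its notation is local. The scheme is that of Cohen, Pohoata and Zakharov (2024): make the configuration uniform, encode it by a Lipschitz function, find a good scale, and compare incidence counts at a coarse and a fine scale. We first prove two auxiliary lemmas.

### A.1 Choice of Scale

Let $\mathsf T=\{z\in\mathbb R_{\ge0}^2:z_1+z_2\le1\}$, and call $\{z_1+z_2=1\}$ its *top edge*. For $F:\mathsf T\to\mathbb R$, write
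$$D_\sigma F(z)=F(z+\sigma e_1)+F(z+\sigma e_2)-2F(z),$$
$$\square_\tau F(z)=F(z+\tau e_1+\tau e_2)-F(z+\tau e_1)-F(z+\tau e_2)+F(z).$$

**Lemma A.1.** Let $F$ be Lipschitz on $\mathsf T$, with $F(0)=0$ and $F>0$ on the top edge. There is $\mu\in(0,\frac12]$ with the following property. For every $\eta>0$, there are $z\in\mathsf T$ and $\tau>0$ with $z_1+z_2+2\tau\le1$ such that
$$\square_\tau F(z)\ge-\eta\tau,\qquad D_\sigma F(z)\ge\mu\sigma-\eta\tau\quad\text{for }0\le\sigma\le1-z_1-z_2.$$

The proof nearly maximizes a subgradient, in the spirit of Preiss (1990).

*Proof.* Let $L\ge1$ be a Lipschitz constant. Choose $\mu\le\frac12$ so that $F>2\mu$ on the top edge. Call $(z,\xi)$ *admissible* if $z\in\mathsf T$ is off the top edge, $\xi\in[-L,L]^2$, and

(i) $\inf_{0<\sigma\le1-z_1-z_2}D_\sigma F(z)/\sigma>\mu$;

(ii) $F(z+w)\ge F(z)+\langle\xi,w\rangle-o(\|w\|)$ as $w\to0$ in $\mathbb R^2_{\ge0}$.

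A minimizer of $F(z)-2\mu(z_1+z_2)$ is off the top edge, and it is admissible with $\xi=(2\mu,2\mu)$.

Put $R=2L^2/\mu$ and $\xi_0=-(R,R)$. Let $\Gamma\le\sqrt2(R+L)$ be the supremum of $\|\xi-\xi_0\|$ over admissible pairs. For small $\beta\in(0,\mu/4]$, choose an admissible pair with
$$\|\xi-\xi_0\|\ge\max\{\Gamma-\beta,\ \|(2\mu,2\mu)-\xi_0\|\}.$$
Expanding the squares gives $\xi_1+\xi_2\ge4\mu-L^2/R=7\mu/2$.

Let $\xi'=\xi-(\beta,\beta)$ and $\nu=\xi'-\xi_0$. Then $\xi_1'+\xi_2'\ge3\mu$, the coordinates of $\nu$ are positive, and $\Gamma-3\beta\le\|\nu\|\le\Gamma$. By (ii), the $3L$-Lipschitz function
$$f(w):=F(z+w)-F(z)-\langle\xi',w\rangle$$
is nonnegative on a quarter disc $Q=\mathbb R^2_{\ge0}\cap r_0B^2$, where $z+Q\subset\mathsf T$ avoids the top edge. By (i) and the Lipschitz property, there is $r_1\in(0,r_0/4]$ such that
$$\inf_{\sigma\ge r_0/2}D_\sigma F(z+v)/\sigma>\mu\qquad\text{for all }v\in Q\text{ with }\|v\|\le2r_1,\tag{7}$$
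where $\sigma$ ranges over the values for which $D_\sigma F(z+v)$ is defined.

Define $G(w)=\min_{v\in Q}\{f(v)+\frac\mu2\|w-v\|\}$. This function is $\frac\mu2$-Lipschitz, and $G(0)=0$. Let $\|w\|\le r_1$, and let $v$ attain the minimum. Then $\|v\|\le2\|w\|$, and $f(v')\ge f(v)-\frac\mu2\|v'-v\|$ for all $v'\in Q$. Hence $D_\sigma F(z+v)\ge2\mu\sigma$ for $\sigma\le r_0/2$. With (7), this shows that $z+v$ satisfies (i).

Suppose also that $G$ is differentiable at $w$. For small $h\in\mathbb R^2_{\ge0}$ we have $f(v+h)-f(v)\ge G(w+h)-G(w)$. So $\xi'+\nabla G(w)$ satisfies (ii) at $z+v$. Its coordinates lie in $(-R,L]$. Raising a coordinate below $-L$ to $-L$ preserves (ii), by the Lipschitz property, and increases the distance from $\xi_0$. The definition of $\Gamma$ therefore gives $\|\nu+\nabla G(w)\|\le\Gamma$.

By Rademacher's theorem this holds almost everywhere in $r_1B^2$. So $G+\langle\nu,\cdot\rangle$ is $\Gamma$-Lipschitz there. With $\hat\nu=\nu/\|\nu\|$, we obtain
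$$G(w)\le\Gamma\|w\|-\langle\nu,w\rangle\le3\beta\|w\|+\Gamma\big(\|w\|-\langle\hat\nu,w\rangle\big).$$

Take $r=r_1/2$ and $\tau=\sqrt\beta\,r$. Each of the four points $w\in r\hat\nu+\{0,\tau\}^2$ lies in $Q$ and satisfies $\|w\|\le2r$ and $\|w\|-\langle\hat\nu,w\rangle\le\tau^2/r$. Since $f\le(6L/\mu)G$ on $Q$, at these points
$$0\le f(w)\le(6L/\mu)(6+\Gamma)\sqrt\beta\,\tau\le\eta\tau/2,$$
provided that $\beta$ was chosen small enough.

The point $z+r\hat\nu$ has the required properties. The bound on $\square_\tau F$ is immediate. For $\sigma\le r_0/2$, we have $D_\sigma F(z+r\hat\nu)\ge3\mu\sigma-2f(r\hat\nu)$. Larger $\sigma$ are covered by (7). ∎

### A.2 A Fourier Estimate

The next lemma is a form of the high-low inequality (Guth, Solomon and Wang, 2019; Cohen, Pohoata and Zakharov, 2024). It is close to the double large sieve of Bombieri and Iwaniec (1986).

**Lemma A.2.** Let $(a_j,b_j)$ and $(c_j,s_j)$, $j\le m$, lie in $B^{d-1}\times\mathbb R$, and let $\Lambda\ge1$. Suppose that each $(a_j,b_j)$ is within distance $1/\Lambda$ of at most $\alpha_1m$ terms of the first list, counting itself. Suppose the same for the second list with $\alpha_2$. Then
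$$\Phi(\lambda):=\frac1{m^2}\sum_{j,k}e^{i\lambda(b_k-\langle c_j,a_k\rangle-s_j)}\qquad\text{satisfies}\qquad\int_\Lambda^{2\Lambda}|\Phi|\lesssim\Lambda^{(d+1)/2}\sqrt{\alpha_1\alpha_2}.$$

*Proof.* In each dimension fix a Schwartz function $\psi\ge0$ that is at least $1$ on the unit ball and has Fourier transform supported in the unit ball. Let $P_j=(a_j,b_j)$. For weights $|w_j|\le1$ and $R\ge\Lambda$, inserting $\psi(\zeta/R)$ and expanding the square gives
$$\int_{\|\zeta\|\le R}\Big|\frac1m\sum_jw_je^{i\langle\zeta,P_j\rangle}\Big|^2d\zeta\lesssim R^d\alpha_1.\tag{8}$$
The same holds for the second list with $\alpha_2$.

For $y,c\in\mathbb R^{d-1}$ and $\lambda\in[\Lambda,2\Lambda]$, set
$$U(y,\lambda)=\frac1m\sum_ke^{i(\lambda b_k-\langle y,a_k\rangle)},\qquad V(y,\lambda)=\frac1m\sum_j\frac{e^{i(\langle y,c_j\rangle-\lambda s_j)}}{\psi(c_j)},$$
and $f_\lambda(c)=\psi(c)U(\lambda c,\lambda)$. The transform $\hat f_\lambda$ is supported in $3\Lambda B^{d-1}$. Fourier inversion gives
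$$\Phi(\lambda)=\frac1m\sum_j\frac{e^{-i\lambda s_j}f_\lambda(c_j)}{\psi(c_j)}=(2\pi)^{1-d}\int_{\|y\|\le3\Lambda}\hat f_\lambda(y)V(y,\lambda)\,dy.$$

By (8), the integral of $|V|^2$ over these $y$ and $\lambda$ is $O(\Lambda^d\alpha_2)$. Splitting into dyadic shells in $\|y\|/\Lambda$ and using (8) again,
$$\int_\Lambda^{2\Lambda}\|f_\lambda\|_{L^2}^2\,d\lambda=\int_\Lambda^{2\Lambda}\!\!\int\lambda^{1-d}\psi(y/\lambda)^2|U(y,\lambda)|^2\,dy\,d\lambda\lesssim\Lambda^{1-d}\sum_{l\ge0}2^{-l(d+1)}(2^l\Lambda)^d\alpha_1\lesssim\Lambda\alpha_1.$$
The Cauchy–Schwarz inequality and Plancherel's theorem finish the proof. ∎

### A.3 Proof of Lemma 3.2

The points are $\delta$-separated, so $M\lesssim\delta^{-d}$. If the lemma fails, there is therefore a sequence of configurations with $\delta\to0$ and $M\ge d\,\delta^{-\kappa}$. All $o(1)$ terms refer to this sequence.

After keeping at least a $1/d$ fraction of the indices and permuting coordinates, we may write $y_i=(a,b)$ and take $\nu_i$ proportional to $(-c,1)$, with $c\in[-1,1]^{d-1}$. Let $\Omega$ be the set of resulting triples $\omega=(a,b,c)$, and put
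$$\Delta(\omega,\omega')=b'-b-\langle c,a'-a\rangle.$$
Then $|\Omega|\ge\delta^{-\kappa}$, and $|\Delta(\omega,\omega')|\ge\delta$ for $\omega\ne\omega'$. Also,
$$\Delta(\omega,\omega'')=\Delta(\omega,\omega')+\Delta(\omega',\omega'')+\langle c'-c,a''-a'\rangle.\tag{9}$$

**Step 1: a uniform subset.** For $z\in\mathsf T$ and $A\ge1$, let $R_z(\omega,A)$ be the set of $\omega'\in\Omega$ with
$$\|a'-a\|\le A\delta^{z_1},\qquad\|c'-c\|\le A\delta^{z_2},\qquad|\Delta(\omega,\omega')|\le A\delta^{z_1+z_2}.$$
Partition $\Omega$ into *$z$-cells* according to three data:

- the grid cube of side $\delta^{z_1}$ containing $a$;
- the grid cube of side $\delta^{z_2}$ containing $c$, whose lowest corner we call $\bar c$;
- the grid interval of length $\delta^{z_1+z_2}$ containing $b-\langle\bar c,a\rangle$.

We have the identity
$$(b'-\langle\bar c,a'\rangle)-(b-\langle\bar c,a\rangle)=\Delta(\omega,\omega')+\langle c-\bar c,a'-a\rangle.\tag{10}$$
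It shows that the $z$-cell of $\omega$ lies in $R_z(\omega,d)$, and that $R_z(\omega,A)$ meets $O(A^{2d})$ of the $z$-cells. Directly from the definition, $R_z(\omega,A)\subseteq R_{z'}(\omega,A\delta^{-\|z-z'\|_1})$.

If $z$ is on the top edge, each $z$-cell has $O(1)$ elements. Indeed, divide its interval and each side of its $a$-cube into $2d$ equal parts. By (10), two elements of the same piece would have $|\Delta|\le\delta/2$.

Let $J=\lceil\log\log(1/\delta)\rceil$ and $\mathsf G=\mathsf T\cap J^{-1}\mathbb Z^2$. Put $P=(C\log(1/\delta))^{|\mathsf G|}=\delta^{-o(1)}$. By pigeonholing, there are numbers $N_z$ and a subset of at least $|\Omega|/P$ elements whose $z$-cells have sizes in $[N_z,2N_z)$ for every $z\in\mathsf G$. At most $|\Omega|/N_z$ of the $z$-cells meet this subset.

As long as some $z$-cell with $z\in\mathsf G$ contains between $1$ and $N_z/(2P|\mathsf G|)$ elements of the subset, delete those elements. Each cell is emptied at most once, so at most $|\Omega|/(2P)$ elements are deleted. Rename the remainder $\Omega$. For $z\in\mathsf G$, every nonempty $z$-cell now has $N_z\delta^{o(1)}$ elements.

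Write $N_z=|\Omega|\delta^{g_\delta(z)}$. The inclusions above give $g_\delta(0)=o(1)$ and
$$|g_\delta(z)-g_\delta(z')|\le2d\|z-z'\|_1+o(1).$$
By the Arzelà–Ascoli theorem, along a subsequence $g_\delta$ converges uniformly to a Lipschitz function $g$ on $\mathsf T$ with $g(0)=0$. On the top edge, $g$ equals $\kappa':=\lim\log|\Omega|/\log(1/\delta)\ge\kappa$.

From now on, $A:=d\,\delta^{-2/J}=\delta^{-o(1)}$. Rounding $z$ down to $\mathsf G$ gives
$$|R_z(\omega,A')|=|\Omega|\,\delta^{g(z)+o(1)}\tag{11}$$
uniformly over $z\in\mathsf T$, $\omega\in\Omega$ and $A\le A'\le A^{10}$.

**Step 2: rescaling.** Apply Lemma A.1 to $F(z)=g(z)-\frac{d+1}2(z_1+z_2)$ with $\eta=\mu/4$. This gives $z$ and $\tau$, which do not depend on $\delta$. Put
$$\sigma_*=1-z_1-z_2\ge2\tau,\qquad u=\delta^{z_1+z_2},\qquad H=3A^2.$$
Fix $\omega_0\in\Omega$, and let $Y=R_z(\omega_0,H)$ and $m=|Y|$. For $\omega\in Y$, define
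$$\tilde a=\frac{a-a_0}{H\delta^{z_1}},\qquad\tilde c=\frac{c-c_0}{H\delta^{z_2}},\qquad\tilde b=\frac{\Delta(\omega_0,\omega)}{H^2u},\qquad\tilde s=\tilde b-\langle\tilde c,\tilde a\rangle.$$
Then $\tilde a,\tilde c\in B^{d-1}$. By (9),
$$\tilde\Delta(\omega,\omega'):=\tilde b'-\langle\tilde c,\tilde a'\rangle-\tilde s=\Delta(\omega,\omega')/(H^2u).$$

Let $\Phi$ be as in Lemma A.2 for these data. Fix a smooth even function $\chi\ge0$ with integral $1$, supported in $(-1,1)$ and positive on $[-\frac12,\frac12]$. Define the incidence density at scale $w$ by
$$\mathcal I(w):=\frac1{m^2w}\sum_{\omega,\omega'\in Y}\chi\big(\tilde\Delta(\omega,\omega')/w\big)=\frac1{2\pi}\int\hat\chi(w\lambda)\Phi(\lambda)\,d\lambda.$$
We compare its values at $w_0=\delta^\tau$ and $w_1=\delta^{\sigma_*}/H^2$.

**Step 3: the coarse scale.** Consider the triples with
$$\omega\in R_z(\omega_0,A),\qquad\omega_1\in R_{z+\tau e_1}(\omega,A),\qquad\omega_2\in R_{z+\tau e_2}(\omega,A).$$
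By (11), there are $|\Omega|^3\delta^{g(z)+g(z+\tau e_1)+g(z+\tau e_2)+o(1)}$ of them. By (9), we have $\omega_1,\omega_2\in Y$ and $|\Delta(\omega_2,\omega_1)|\le4A^2u\delta^\tau$. Hence $|\tilde\Delta(\omega_2,\omega_1)|\le w_0/2$.

Given $(\omega_1,\omega_2)$, the possible $\omega$ lie in $\delta^{-\tau-o(1)}$ of the $(z+\tau e_1+\tau e_2)$-cells. Indeed, there are $O(A^{2d-2})$ choices for the two cubes. For each choice, (10) with $\omega'=\omega_1$ confines $b-\langle\bar c,a\rangle$ to an interval of length $O(Au\delta^\tau)$, while the grid intervals have length $u\delta^{2\tau}$.

By (11), each such cell has at most $|\Omega|\delta^{g(z+\tau e_1+\tau e_2)-o(1)}$ elements. Dividing the number of triples by this multiplicity and by $m^2w_0$, we get
$$\mathcal I(w_0)\ge\delta^{-\square_\tau g(z)+o(1)}\ge\delta^{\eta\tau+o(1)},\tag{12}$$
where the last inequality uses $\square_\tau g=\square_\tau F$.

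**Step 4: the fine scale.** Only diagonal pairs contribute to $\mathcal I(w_1)$. Since $D_{\sigma_*}F(z)=2(\kappa'-g(z))-(d+1)\sigma_*$, we have
$$\mathcal I(w_1)=\frac{\chi(0)}{mw_1}=\delta^{\kappa'-g(z)-\sigma_*+o(1)}\le\delta^{(\mu-\eta)\tau/2-o(1)}.\tag{13}$$

**Step 5: comparison.** Let $\Lambda=\delta^{-\sigma}$ with $0\le\sigma\le\sigma_*$. If $(\tilde a',\tilde b')$ is within $1/\Lambda$ of $(\tilde a,\tilde b)$, then $|\tilde\Delta(\omega,\omega')|\le2/\Lambda$, so $\omega'\in R_{z+\sigma e_1}(\omega,2H^2)$. Likewise, if $(\tilde c',\tilde s')$ is within $1/\Lambda$ of $(\tilde c,\tilde s)$, then $\omega'\in R_{z+\sigma e_2}(\omega,2H^2)$. Lemma A.2 and (11) give
$$\int_\Lambda^{2\Lambda}|\Phi|\le\delta^{D_\sigma F(z)/2-o(1)}\le\Lambda^{-\mu/2}\delta^{-\eta\tau/2-o(1)}.$$
For $\Lambda>\delta^{-\sigma_*}$, the values of $\alpha_1,\alpha_2$ at $\sigma_*$ remain valid. The integral is then at most $(\Lambda\delta^{\sigma_*})^{(d+1)/2}\delta^{(\mu-\eta)\tau/2-o(1)}$.

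Since $\chi$ is smooth and even,
$$|\hat\chi(w_0\lambda)-\hat\chi(w_1\lambda)|\lesssim\min\{(w_0\lambda)^2,\ 1,\ |w_1\lambda|^{-d-1}\}.$$
In particular this difference is $O(|w_0\lambda|^{\mu/2})$. We integrate it against $|\Phi|$, which is even and at most $1$.

- The range $|\lambda|\le1$ contributes $O(\delta^{2\tau})$.
- Each of the $O(\log(1/\delta))$ dyadic ranges with $1\le\Lambda\le\delta^{-\sigma_*}$ contributes at most $\delta^{(\mu-\eta)\tau/2-o(1)}$.
- The remaining ranges form a geometric series, whose sum obeys the same bound because $H=\delta^{-o(1)}$.

Hence $|\mathcal I(w_0)-\mathcal I(w_1)|\le\delta^{(\mu-\eta)\tau/2-o(1)}$. Combining this with (12), (13) and $\eta=\mu/4$ gives
$$\delta^{\mu\tau/4+o(1)}\le\delta^{3\mu\tau/8-o(1)},$$
which is false for small $\delta$. ∎
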